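# THE AMOUNT OF ARTIFICIAL RANDOMIZATION NEEDED FOR $O(N^{1/2})$ CONVERGENCE IN THE FINITE STATE RESTRICTED RISK COMPONENT SEQUENCE COMPOUND DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The procedures of Hannan and Vardeman play a Bayes risk point against a randomized prior. The prior is formed without reference to the component risk set, yet the excess risk after $N$ problems is $O(N^{1/2})$ for every bounded risk set. We determine how much randomization this requires when there are $m$ states and past states are observed exactly.

If the number of fair coin tosses is fixed in advance, then $\frac12\log_2N+O(\log\log N)$ tosses are necessary and sufficient for each $m$. If tosses are counted in expectation, the answer depends on $m$. Two tosses suffice for two states. For three or more states the required number has exact order $\log\log N$. In contrast, a procedure that perturbs the empirical distribution independently of the states needs $\frac{m-3}2\log_2N-O(1)$ tosses even in expectation. The upper bounds for general $m$ carry over to the $k$-extended standards. The lower bound for three states also shows that U-calibration error of order $N^{1/2}$, with the supremum over losses inside the expectation, is unattainable with three outcomes.

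## 0. INTRODUCTION

Hannan (1957) showed that play against a random perturbation of the empirical distribution of past states has total risk within $O(N^{1/2})$ of the Bayes envelope. Van Ryzin (1966) found that in many finite act statistical problems the noise in the observations can replace the perturbation. Vardeman (1975), (1982) extended Hannan's bound to arbitrary bounded risk sets and $k$-extended standards. The thesis also removed the perturbation in a nondegenerate two state problem, and observed that it cannot in general be removed when past states are known exactly. We ask how much of it must then remain.

The question is of interest because in these procedures one sequence of priors serves every risk set. Kleinberg, Paes Leme, Schneider and Teng (2023) study this property under the name U-calibration. Luo, Senapati and Sharan (2024) show that its optimal rate is $(mN)^{1/2}$. Frongillo, Luo, Mehta and Schneider (2026a), (2026b) and Dewasurendra (2026) obtain forecasts that also adapt to easier losses. These papers concern risk rather than the amount of randomization. The most economical earlier construction known to us takes Hannan's perturbation on the integer lattice and uses about $\frac m2\log_2N$ tosses. Neyman and Okada (2000) and Gossner and Vieille (2002) do count randomness in repeated games, but their opponent sees the player's moves and the amount needed is typically linear in $N$. Here, as in compound decision theory, the states form an arbitrary fixed sequence.

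Section 1 formulates the problem and gives an elementary lower bound. In §2 we construct priors that take only polylogarithmically many values at each stage and have excess risk at most $(1+o(1))(mN)^{1/2}$. This yields both upper bounds. In §3 we prove the $\log\log N$ lower bound for three or more states. Section 4 treats two states, and perturbations that ignore the states. Two technical lemmas are in the appendix. We do not determine the constant multiplying $\log\log N$, and we make no claim of computational efficiency.

Vectors are columns, a prime on a vector or matrix denotes transposition, and $\mathbf 1$ is the vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean, operator or Hilbert norm. The letters $C$ and $c_0$ denote positive constants that depend at most on $m$ and may change from line to line. In asymptotic statements $m$ is fixed.

## 1. THE PROBLEM AND THE COST OF RANDOMIZATION

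### 1.1. The component and compound problems.

Identify the states $1,\dots,m$, $m\ge2$, with the unit vectors of $R^m$. Let $\Delta$ be their convex hull, the set of priors. A risk set is a nonempty compact $S\subset[0,1]^m$; other bounds follow by scaling. Put $\Psi(w)=\min_{s\in S}w\cdot s$. A Bayes response is a Borel map $\sigma:R^m\to S$, constant along open rays from the origin, with $w\cdot\sigma(w)=\Psi(w)$. Thus $-\sigma(w)$ is a subgradient of the convex function $-\Psi$ at $w$.

The states $\theta_1,\dots,\theta_N$ are fixed, and $\theta_1,\dots,\theta_{\alpha-1}$ are known at stage $\alpha$. Write $G_\alpha=\sum_{j\le\alpha}\theta_j$. The horizon $N$ is known.

### 1.2. Forecasters and seeds.

A *forecaster* draws a discrete random *seed* $\xi$ once. At stage $\alpha$ it announces a prior $W_\alpha=W_\alpha(\theta_1,\dots,\theta_{\alpha-1};\xi)\in\Delta$, and the risk point used is $\sigma(W_\alpha)$. With $\nu_\alpha$ the distribution of $W_\alpha$, the maximum excess risk is

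$$
\mathcal R=\sup_{S,\sigma}\ \max_{\theta_1,\dots,\theta_N}\Big\{\sum_{\alpha=1}^N\theta_\alpha\cdot\int\sigma\,d\nu_\alpha-\Psi(G_N)\Big\}.\tag{1}
$$

We measure the seed in two ways. The first is to require that it consist of $b$ fair tosses. The second is its Shannon entropy $\mathcal H$ in bits. By Knuth and Yao (1976), the least expected number of fair tosses that generates $\xi$ lies between $\mathcal H$ and $\mathcal H+2$.

### 1.3. Two lemmas.

Since (1) involves only the marginal distributions $\nu_\alpha$, one seed can serve all stages. The geometric device below is familiar from minimum entropy coupling; see Li (2021).

**Lemma 1.** Suppose that a distribution $\nu_\alpha$ supported on at most $M$ points is prescribed for every history.

(a) One seed of entropy at most $\log_2(eM)$ realizes all these distributions. For $M=2$ it may be the number of fair tosses up to the first head.

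(b) A seed of $b$ fair tosses realizes approximations that increase (1) by at most $NM2^{-b}$.

*Proof.* Let $P(\xi=j)=M^{-1}(1-M^{-1})^{j-1}$, $j\ge1$. Its entropy is at most $\log_2(eM)$. Assign $j=1,2,\dots$ in turn to an atom of $\nu_\alpha$ with the largest unfilled mass. Before step $j$ the unfilled masses total $(1-M^{-1})^{j-1}$, so the assignment fits, and this total tends to zero. For (b), round the masses down to multiples of $2^{-b}$ and give the remainder to one atom. ∎

If $S$ is known, Hannan's mean risk point at each stage is a mixture of $m+1$ points of $S$, by Carathéodory's theorem. Part (a) then shows that bounded entropy suffices. Any growth of the required entropy is therefore a cost of serving all risk sets at once.

The second lemma is the usual stability estimate for perturbed leaders (Hannan (1957), Kalai and Vempala (2005)).

**Lemma 2.** For a state $\theta$ let $d_\theta(w)=\Psi(w)+\theta\cdot\sigma(w)-\Psi(w+\theta)$. Then $d_\theta\ge0$ and $\int_{-\infty}^\infty d_\theta(w+t\theta)\,dt\le\frac12$.

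*Proof.* The function $u(t)=\theta\cdot\sigma(w+t\theta)$ is nonincreasing with values in $[0,1]$, and $d_\theta(w+t\theta)=\int_0^1(u(t)-u(t+v))\,dv$. Integration in $t$ gives at most $\int_0^1v\,dv$. ∎

### 1.4. A lower bound for a fixed number of tosses.

**Proposition.** A seed of $b$ fair tosses gives $\mathcal R\ge N2^{-b-2}$.

*Proof.* Let $S=\{(0,1,0,\dots,0),(1,0,0,\dots,0)\}$. At each stage the probability of using the first point is a multiple of $2^{-b}$. Choose state 1 if it is at most $\frac12$, and state 2 otherwise. If state 2 is chosen $n$ times, the total risk is at least $N/2+n2^{-b-1}$, while $\Psi(G_N)=\min(n,N-n)$. The excess is at least $|N/2-n|+n2^{-b-1}\ge N2^{-b-2}$. ∎

## 2. A BOUND ON THE RISK OF A FORECASTER WITH FEW ATOMS

We round a perturbed leader to a lattice. This causes an error at every stage. To control the sum of the errors we write $\theta_\alpha=p_\alpha+(\theta_\alpha-p_\alpha)$, where $p_\alpha$ is an auxiliary prediction chosen so that the second terms nearly cancel. The errors against $p_\alpha$ are paid for by occasionally shrinking the perturbation. Stretching it along $p_\alpha$ keeps the number of lattices small, and a slight tilt of its distribution pays for the stretching.

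### 2.1. Definition of the forecaster.

Let $N$ be large and put

$$
\lambda=\log N,\quad h=N^{1/2}\lambda^{-2},\quad \beta=\lambda^{-2m-4},\quad J=\lambda^{4m+6},\quad \epsilon=\beta/J,\quad\delta=\epsilon\lambda^{-3}.
$$

Let $U$ have the distribution $\mu$ with density $2^{-m}e^{-\|u\|_1}$, and let $\mathcal K=[-2\lambda,2\lambda]^m$. Write $[v]$ for $v$ with each coordinate rounded down to a multiple of $\delta$. With $n=\lceil\lambda^3m^{-1/2}\rceil$, let $Z$ have independent coordinates uniform on

$$
\{(N/\lambda)^{1/2}+ih/\lambda:\ i=0,\dots,n-1\}.
$$

Put $H=nh/\lambda=(1+o(1))(N/m)^{1/2}$. The variables $U$ and $Z$ are independent and serve only to define the $\nu_\alpha$.

Starting from $A_0=hI$, we define matrices $A_\alpha$ and vectors $p_\alpha,a_\alpha$. All are deterministic functions of the past states. Stage $\alpha$ has four steps.

(i) Give the stage the *label*

$$
c=c(\alpha)=\Big(\Big\lfloor\sum_{j<\alpha}\|a_j\|\Big\rfloor,\ \Big\lfloor h^{-1}\sum_{j<\alpha}(\theta_j-p_j)\Big\rfloor\Big)\in\mathbb Z\times\mathbb Z^m .
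$$

If the label is new, put $A_\alpha^-=A_{\alpha-1}/(1+\epsilon)$ and record $G^c=G_{\alpha-1}$ and $A^c=A_\alpha^-$. Otherwise put $A_\alpha^-=A_{\alpha-1}$.

(ii) For a trial value $p\in\Delta$ put

$$
a=(A_\alpha^-)^{-1}p,\qquad e=a/\|a\|,\qquad A=A_\alpha^-+\beta pe'=A_\alpha^-(I+\beta\|a\|ee').\tag{2}
$$

Define $V$ by $G^c+A^cV=G_{\alpha-1}+AU$. Let $k$ be the density with respect to $\mu$ of $V$ given $U\in\mathcal K$. Let $\dot k(v)=(e\cdot u)k(v)$, where $u$ is the value of $U$ corresponding to $V=v$. In the Hilbert space

$$
\mathbb H=R\oplus\bigoplus_c\big(L_2(\mu)\oplus L_2(\mu)\big),
$$

let $\phi_\alpha(p)$ have entry 1 in the first summand, entry $(k,\dot k)$ in summand $c(\alpha)$, and zeros elsewhere.

(iii) Put $T_{\alpha-1}=\sum_{j<\alpha}(\theta_j-p_j)\otimes\phi_j(p_j)\in\mathbb H^m$. Choose $p_\alpha\in\Delta$ so that

$$
\langle T_{\alpha-1},(\theta-p_\alpha)\otimes\phi_\alpha(p_\alpha)\rangle\le0\quad\text{for every state }\theta.\tag{3}
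$$

Attach the subscript $\alpha$ to the objects in (ii) at $p=p_\alpha$.

(iv) Let $\tilde V$ be independent of $Z$ with $\mu$-density $k_\alpha+\beta\dot k_\alpha$. Let $\nu_\alpha$ be the distribution of

$$
G^c+A^c[\tilde V]+Z\tag{4}
$$

divided by the sum of its coordinates.

Step (iii) is the fixed point method of Kakade and Foster (2008) and of Vovk, Takemura and Shafer (2005). The determinant argument in the next proof is of a standard kind; compare Lai and Wei (1982).

### 2.2. Properties of the construction.

**Lemma 3.** For large $N$ the forecaster is well defined, and the following hold at every stage.

(a) At most $J$ labels have occurred.

(b) For every trial $p$, the matrices $A^c,A^-_\alpha,A$ have inverses of norm at most $2/h$. Also $\|(A^c)^{-1}p\|\le2\|a\|$, $k\le C$, and $\|V-U\|\le C$ when $U\in\mathcal K$.

(c) $\|T_\alpha\|^2\le C\alpha$.

*Proof.* We use induction on the stage. Assertion (a) holds at stage 1. Suppose it holds through stage $\alpha$.

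The shrinkage factors so far have product at least $(1+\epsilon)^{-J}\ge e^{-\beta}$, and each factor $I+\beta\|a\|ee'$ has an inverse of norm at most 1. This bounds the inverses, and in particular $\|a\|\le2/h\le1$.

Let $\alpha_0$ be the first stage with label $c=c(\alpha)$. Equality of the labels gives

$$
\sum_{\alpha_0\le j<\alpha}\|a_j\|\le1,\qquad\Big\|\sum_{\alpha_0\le j<\alpha}(\theta_j-p_j)\Big\|\le m^{1/2}h.\tag{5}
$$

By (2), every matrix formed after $A^c$, up to and including $A$, equals $A^c$ times a matrix within $C\beta$ of $I$. Hence $\|(A^c)^{-1}p\|\le2\|a\|$, and likewise for each $p_j$ in (5). It follows that $\|(A^c)^{-1}(G_{\alpha-1}-G^c)\|\le C$. Since $\beta\lambda\le1$, we get $\|V-U\|\le C$ on $\mathcal K$. The Jacobian of $u\mapsto v$ is $1+O(\beta)$ and the log density of $\mu$ is Lipschitz, so $k\le C$. This proves (b).

Now $\int\dot k^2d\mu\le C\,E(\|U\|^2\mid U\in\mathcal K)$, so $\|\phi_\alpha(p)\|\le C$. By dominated convergence $\phi_\alpha$ is continuous on $\Delta$. Let $y(p)\in R^m$ list the inner products of the components of $T_{\alpha-1}$ with $\phi_\alpha(p)$. By Brouwer's theorem, the map sending $p$ to the Euclidean projection of $p+y(p)$ on $\Delta$ has a fixed point. It satisfies (3). Expansion of the square then gives $\|T_\alpha\|^2\le\|T_{\alpha-1}\|^2+C$, which is (c).

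Next, $\|A_\alpha\|\le h+\beta N\le N$. Taking determinants in (2) gives

$$
\prod_{j\le\alpha}(1+\beta\|a_j\|)\le(2N/h)^m,
$$

so $\sum_{j\le\alpha}\|a_j\|\le C\lambda/\beta$. The first summand of $\mathbb H$ gives $\|\sum_{j\le\alpha}(\theta_j-p_j)\|\le CN^{1/2}$. All labels through stage $\alpha+1$ therefore lie in a fixed set of size at most $C\lambda^{2m+1}/\beta\le J$. This completes the induction.

It remains to check (iv). By symmetry $\int\dot k_\alpha d\mu=0$, and $\beta|\dot k_\alpha|\le k_\alpha$. So $k_\alpha+\beta\dot k_\alpha$ is a probability density. The $i$th rows of $A_\alpha$ and $A^c$ have norm at most

$$
h+\beta\sum_{j\le\alpha}p_{j,i}\le h+\beta G_{\alpha-1,i}+C\beta N^{1/2}.
$$

The vector (4) equals $G_{\alpha-1}+A_\alpha u+A^c([\tilde V]-\tilde V)+Z$ with $u\in\mathcal K$. Its $i$th coordinate is thus at least $\frac12G_{\alpha-1,i}-CN^{1/2}/\lambda+(N/\lambda)^{1/2}$, which is positive. ∎

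### 2.3. The risk bound.

**Theorem 1.** For large $N$, each $\nu_\alpha$ is supported on at most $(\log N)^{6m(m+3)}$ points, and

$$
\mathcal R\le(1+o(1))(mN)^{1/2}.
$$

*Proof.* By Lemma 3, $\|\tilde V\|_\infty\le3\lambda$. So (4) takes at most $(7\lambda n/\delta)^m\le\lambda^{6m(m+3)}$ values.

Fix $S$, $\sigma$ and the states. Put

$$
F(w)=-E\Psi(w+Z),\qquad g(w)=-E\sigma(w+Z),\qquad\Phi(w,A)=EF(w+AU).
$$

Then $F$ is convex with subgradient $g$, and $\|g\|_\infty\le1$. For each label that occurs, put

$$
g_c(v)=g(G^c+A^cv),\qquad r_c(v)=g_c([v])-g_c(v),\qquad\gamma_c=E\big(g_c(U)\cdot A^cU\big),
$$

and let $\gamma=\sum_c\gamma_c$. Apply Lemma A1 to $v\mapsto F(G^c+A^cv)$. It shows that $\gamma_c\ge0$ and gives the first of the bounds

$$
\int\|(A^c)'r_c\|\,d\mu\le C\delta\gamma_c,\qquad\int\|r_c\|^2d\mu\le C\delta\gamma_c/h.\tag{6}
$$

The second follows because $r_c$ is bounded and $\|(A^c)^{-1}\|\le2/h$.

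With $c=c(\alpha)$, the negative of the risk at stage $\alpha$ is $\theta_\alpha\cdot\int(g_c+r_c)(k_\alpha+\beta\dot k_\alpha)\,d\mu$. Write it as the sum of

$$
\begin{aligned}
B^0_\alpha&=\theta_\alpha\cdot\int g_ck_\alpha\,d\mu+\beta p_\alpha\cdot\int g_c\dot k_\alpha\,d\mu,\\
B^1_\alpha&=\beta(\theta_\alpha-p_\alpha)\cdot\int g_c\dot k_\alpha\,d\mu,\\
B^2_\alpha&=p_\alpha\cdot\int r_c(k_\alpha+\beta\dot k_\alpha)\,d\mu,\\
B^3_\alpha&=(\theta_\alpha-p_\alpha)\cdot\int r_c(k_\alpha+\beta\dot k_\alpha)\,d\mu.
\end{aligned}
$$

First consider $B^0_\alpha$. Removing the conditioning on $U\in\mathcal K$ changes it by at most $C/N$ and turns it into

$$
\theta_\alpha\cdot Eg(G_{\alpha-1}+A_\alpha U)+E\big(g(G_{\alpha-1}+A_\alpha U)\cdot(A_\alpha-A_\alpha^-)U\big).
$$

By convexity the second term is at least $\Phi(G_{\alpha-1},A_\alpha)-\Phi(G_{\alpha-1},A^-_\alpha)$. The first term equals

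$$
\Phi(G_\alpha,A_\alpha)-\Phi(G_{\alpha-1},A_\alpha)-E\bar d(G_{\alpha-1}+Z),
$$

where $\bar d(w)=Ed_{\theta_\alpha}(w+A_\alpha U)$.

A translation of length at most $h/\lambda$ changes the density of $A_\alpha U$ by a factor at most $e^{C/\lambda}$. Thus $\bar d(w)\le e^{C/\lambda}\bar d(w+t\theta_\alpha)$ for $0\le t\le h/\lambda$. Averaging over $t$ and the $\theta_\alpha$ coordinate of $Z$, and using Lemma 2, gives $E\bar d(G_{\alpha-1}+Z)\le e^{C/\lambda}/(2H)$.

At a stage with a new label $c$, convexity also gives

$$
\Phi(G_{\alpha-1},A_{\alpha-1})\ge\Phi(G_{\alpha-1},A_\alpha^-)+\epsilon\gamma_c.
$$

Summing over the stages,

$$
\sum_\alpha B^0_\alpha\ge\Phi(G_N,A_N)-\Phi(0,hI)+\epsilon\gamma-e^{C/\lambda}\frac N{2H}-C.\tag{7}
$$

The sums of $B^1_\alpha$ and of $B^3_\alpha$ are inner products with $T_N$. The Schwarz inequality, Lemma 3 and (6) give

$$
\Big|\sum_\alpha B^1_\alpha\Big|\le C\beta(NJ)^{1/2}=CN^{1/2}/\lambda,
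$$

$$
\Big|\sum_\alpha B^3_\alpha\Big|\le C\Big(\frac{N\delta\gamma}h\Big)^{1/2}\le\frac{\epsilon\gamma}2+\frac{CN\delta}{h\epsilon}=\frac{\epsilon\gamma}2+\frac{CN^{1/2}}\lambda .
$$

By Lemma 3(b) and (6), $|B^2_\alpha|\le C\|a_\alpha\|\delta\gamma_c$. By (5), the $\|a_\alpha\|$ with a given label total at most 2. Hence $\sum_\alpha|B^2_\alpha|\le C\delta\gamma\le\epsilon\gamma/2$.

Finally, Jensen's inequality gives

$$
\Phi(G_N,A_N)\ge F(G_N)\ge-\Psi(G_N)-E\|Z\|_1,
$$

while $\Phi(0,hI)\le F(0)+Ch\le Ch$. When these bounds are combined with (7), the terms in $\gamma$ cancel. The excess risk is at most

$$
\frac{mH}2+\frac N{2H}+o(N^{1/2})=(1+o(1))(mN)^{1/2},
$$

uniformly in $S$, $\sigma$ and the states. ∎

Lemma 1 and the Proposition now give the following.

**Corollary 1.** The bound $\mathcal R\le(1+o(1))(mN)^{1/2}$ is attained with a seed of entropy at most $6m(m+3)\log_2\log N+2$. It is also attained with $\frac12\log_2N+O(\log\log N)$ fair tosses. Conversely, $\mathcal R=O(N^{1/2})$ with $b$ fair tosses requires $b\ge\frac12\log_2N-O(1)$.

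### 2.4. A comment on the $k$-extended problem.

Vardeman (1975, §3.5) notes that when past states are known, the $k$-extended problem is an unextended problem for the $\Gamma^k$ component. Its states are the $m^k$ blocks $(\theta_{\alpha-k+1},\dots,\theta_\alpha)$. For each fixed $k$, Corollary 1 therefore gives excess risk at most $(1+o(1))(m^kN)^{1/2}$ over the $k$-extended envelope, with entropy $O(\log\log N)$ or with $\frac12\log_2N+O(\log\log N)$ tosses. The leading number of tosses depends on neither $m$ nor $k$.

## 3. A LOWER BOUND FOR THREE OR MORE STATES

### 3.1. Statement and consequences.

We allow the $\nu_\alpha$ themselves to be random, which yields a second corollary. The expectation in (8) may be read as an outer expectation.

**Theorem 2.** Let $m\ge3$, $0<\rho\le1$ and $\Lambda\ge1$. Let $\nu_\alpha$ be distributions on $\Delta$ that depend on $\theta_1,\dots,\theta_{\alpha-1}$ and on an auxiliary random element. Suppose that each has an atom of mass at least $\rho$, and that for every sequence of states

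$$
E\sup_{S,\sigma}\Big\{\sum_\alpha\theta_\alpha\cdot\int\sigma\,d\nu_\alpha-\Psi(G_N)\Big\}\le\Lambda N^{1/2}.\tag{8}
$$

Then, for $N$ larger than an absolute constant,

$$
\Lambda\ge c_0\,\rho^{7/3}\,\frac{(\log N)^{1/6}}{(\log\log N)^{1/3}} .
$$

A seed of entropy $\mathcal H$ has a value of probability at least $2^{-\mathcal H}$, so each $\nu_\alpha$ has an atom at least that large. With Corollary 1 this determines the order of the required entropy.

**Corollary 2.** Fix $m\ge3$ and $\Lambda>m^{1/2}$. The infimum $\mathcal H_N$ of the entropies of seeds that permit $\mathcal R\le\Lambda N^{1/2}$ satisfies, for large $N$,

$$
\big(\tfrac1{14}-o(1)\big)\log_2\log N\le\mathcal H_N\le6m(m+3)\log_2\log N+2 .
$$

The functions $(w,\theta)\mapsto\theta\cdot\sigma(w)$ are the proper losses with values in $[0,1]$. Taking $\nu_\alpha$ degenerate at the realized prior, with $\rho=1$, gives the next result.

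**Corollary 3.** Let $m\ge3$ and let $N$ be large. For every forecaster, however much randomization it uses, there is a fixed sequence of states with

$$
E\sup_{S,\sigma}\Big\{\sum_\alpha\theta_\alpha\cdot\sigma(W_\alpha)-\Psi(G_N)\Big\}\ge c_0N^{1/2}\frac{(\log N)^{1/6}}{(\log\log N)^{1/3}} .
$$

The left side is the U-calibration error. Kleinberg et al. (2023) attain $O(N^{1/2})$ for $m=2$. For larger $m$, their bound and that of Luo, Senapati and Sharan (2024) for the class of all bounded proper losses have the supremum outside the expectation. Corollary 3 shows that it cannot be moved inside at the same rate.

The rest of this section proves Theorem 2. A slow drift in the frequency of state 3 forces the priors of successive periods into disjoint regions. A risk set chosen with hindsight can then treat the periods differently, and it exploits the heavy atoms through states 1 and 2. We may assume $\Lambda/\rho\le\log N$.

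### 3.2. The location of the priors.

Map $w\in\Delta$ to the plane by $x(w)=w_3$ and $z(w)=w_1-w_2$. Let $f\ge0$ be convex on $R^2$, and let $\ell_w$ be an affine function supporting $f$ at the image of $w$. Suppose $|\ell_w(\theta)|\le4$ for all $w$ and all states $\theta$, where states are also identified with their images.

Define $\sigma(w)$ to have coordinates $\frac12-\frac18\ell_w(\theta)$. Let $S$ be the closure of the set of these points together with $\frac12\mathbf 1$. Then $\sigma$ is a Bayes response on $\Delta$, and $\Psi(G_N)\le N/2$. So (8) implies

$$
E\sum_\alpha\int\ell_w(\theta_\alpha)\,\nu_\alpha(dw)\ge-8\Lambda N^{1/2}.\tag{9}
$$

This holds for any random states independent of the auxiliary element, and $f$ may depend on the entire outcome.

Put $L=\lfloor\log N/(24\log\log N)\rfloor$ and

$$
a_j=L^{6(j-L-1)},\qquad\pi_j=L^3a_j,\qquad b_j=2\pi_j .
$$

Then $a_1\ge N^{-1/4}$ and $a_{L+1}=1$. Divide the stages into consecutive blocks $I_1,\dots,I_L$ of length at most $2N/L$. Take the states independent. In block $j$, give state 3 probability $\pi_j$, and give states 1 and 2 probability $(1-\pi_j)/2$ each. Write $\pi(\alpha)=\pi_j$ for $\alpha\in I_j$, and $z_\alpha=z(\theta_\alpha)$. Note that $8\Lambda N^{1/2}\le a_1N$.

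Apply (9) to $f=(a_j-x)_+$. The conditional mean of term $\alpha$ is $(a_j-\pi(\alpha))\,\nu_\alpha(x<a_j)$, which never exceeds $a_j$. Hence

$$
E\sum_{\alpha\in I_j}\nu_\alpha(x<a_j)\le\frac{2N}{L^3-1}.
$$

Next apply (9) to $f=(x-b_j)_+$, keeping the probability of state 3 at $\pi_j$ after block $j$. This change has no effect through block $j$. Each conditional mean is at most $-\pi_j\nu_\alpha(x>b_j)$, so

$$
E\sum_{\alpha\in I_j}\nu_\alpha(x>b_j)\le\frac N{L^3}.
$$

With $o_\alpha=\nu_\alpha(x\notin[a_j,b_j])$ for $\alpha\in I_j$, we conclude that

$$
E\sum_\alpha o_\alpha\le4N/L^2.\tag{10}
$$

For this section put $h=32\Lambda/(\rho N^{1/2})$. Applying (9) to $f=(|z|-h)_+$ gives $E\sum_\alpha\nu_\alpha(|z|>h)\le\rho N/4$. Call a stage *central* if $\nu_\alpha$ has an atom of mass at least $\rho$ in $\{|z|\le h\}$. At any other stage $\nu_\alpha(|z|>h)\ge\rho$. By Markov's inequality,

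$$
P(\text{at least }N/2\text{ stages are central})\ge\tfrac12.\tag{11}
$$

### 3.3. A risk set chosen with hindsight.

Let $n$ be an integer with $1\le n\le L$. For integers $|i|\le4n$ put $q_i=ih/n$ and

$$
X_j(i)=N^{-1/2}\sum_{\alpha\in I_j}z_\alpha\,\nu_\alpha(z>q_i).
$$

Put $V_0=0$, and let $V_j$ be the greatest convex minorant of $V_{j-1}+X_j$ on $\{-4n,\dots,4n\}$.

**Lemma 4.** $EV_L(0)\ge-C\Lambda/\rho$, with $C$ independent of $n$.

*Proof.* Fix the outcome. A value of a convex minorant is an average of values of the original function, with the given point as barycenter. We use this splitting repeatedly, as in Aumann and Maschler (1995).

Starting from $i_{L+1}=0$, construct a Markov chain $i_L,\dots,i_1$. Given $i_{j+1}$, the index $i_j$ has mean $i_{j+1}$, and $(V_{j-1}+X_j)(i_j)$ has mean $V_j(i_{j+1})$. Writing Av for the average over the path $\underline i$,

$$
V_L(0)=\operatorname{Av}\sum_jX_j(i_j).\tag{12}
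$$

For a path $\underline i$, let $q_{\underline i}(x)$ equal $q_{i_j}$ on $[a_j,b_j]$ and interpolate linearly on $[b_j,a_{j+1}]$. Let it be constant for $x\le a_1$ and zero for $x\ge1$. Its slope on $[b_j,a_{j+1}]$ is at most $t_j=16h/a_{j+1}$ in absolute value. Define

$$
f_{\underline i}(x,z)=(z-q_{\underline i}(x))_++\sum_{j=1}^Lt_j(b_j-x)_+,\qquad f=\operatorname{Av}f_{\underline i}.
$$

We show that $f$ is convex by checking overlapping strips. On $a_j<x<a_{j+1}$, with $a_1$ replaced by $-\infty$, the function $-q_{\underline i}(x)+t_j(b_j-x)_+$ is convex. So $(z-q_{\underline i}(x))_++t_j(b_j-x)_+$ is a maximum of two convex functions there.

On $b_j<x<b_{j+1}$, with $b_{L+1}$ replaced by $\infty$, we have $\operatorname{Av}(z-q_{\underline i}(x))_+=\psi(z,\tau(x))$, where

$$
\psi(z,\tau)=\operatorname{Av}\big(z-q_{i_{j+1}}-\tau(q_{i_j}-q_{i_{j+1}})\big)_+,\qquad\tau(x)=\frac{(a_{j+1}-x)_+}{a_{j+1}-b_j}.
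$$

The function $\psi$ is jointly convex. By Jensen's inequality given $i_{j+1}$, it is minimal in $\tau$ at 0, and hence nondecreasing for $\tau\ge0$. Since $\tau(x)$ is convex and nonnegative, the composition is convex. Thus $f$ is convex on $R^2$.

Each $f_{\underline i}$ is piecewise affine with finitely many pieces. Define its gradient at every $(x,z)$ as the limit of its gradients at $(x+t^2,z-t)$ as $t\downarrow0$. Averaging over paths gives a limit of gradients of $f$, hence a subgradient, and this defines $\ell_w$. The $z$ component for $f_{\underline i}$ is $1\{z>q_{\underline i}(x)\}$. The $x$ component is at most $3t_1\le N^{-1/5}$ in absolute value. It follows that $|\ell_w(\theta)|\le4$. Also

$$
\ell_w(\pi_j,0)\le f(\pi_j,0)\le4h+\sum_lt_lb_l\le5h .
$$

Expanding $\ell_w(\theta_\alpha)$ about $(\pi(\alpha),0)$ and using (12),

$$
\sum_\alpha\int\ell_w(\theta_\alpha)\,\nu_\alpha(dw)\le5hN+N^{1/2}V_L(0)+\max_{\underline i}\mathcal E_{\underline i}.\tag{13}
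$$

Here the maximum is over all $(8n+1)^L$ paths, and

$$
\mathcal E_{\underline i}=\sum_j\sum_{\alpha\in I_j}\Big\{(x(\theta_\alpha)-\pi_j)\int\partial_xf_{\underline i}\,d\nu_\alpha+z_\alpha\big(\nu_\alpha(z>q_{\underline i}(x))-\nu_\alpha(z>q_{i_j})\big)\Big\}.
$$

For a fixed path, $f_{\underline i}$ does not depend on the outcome. So $\mathcal E_{\underline i}$ is a sum of martingale differences bounded by $N^{-1/5}+o_\alpha$. Lemma A2 and (10) give

$$
E\max_{\underline i}\mathcal E_{\underline i}\le\big(2L\log(8n+1)\,(2N^{3/5}+8N/L^2)\big)^{1/2}\le N^{1/2}.
$$

Take expectations in (13) and compare with (9). ∎

### 3.4. Completion of the proof of Theorem 2.

Lemma 4 shows that the convex functions $V_j$ stay bounded, so their differences are small away from the endpoints. The heavy atoms force the $X_j$ to have large differences. We compare the two effects.

Put $Y_j=\sum_{l\le j}X_l$ and $D_j=V_{j-1}+X_j-V_j$, and write $\nabla u(i)=u(i+1)-u(i)$. The function $D_j$ is nonnegative and vanishes at $\pm4n$. Where $D_j(i)>0$ we have $\nabla V_j(i-1)=\nabla V_j(i)$. Since $V_{j-1}-\|X_j\|_\infty$ is a convex minorant of $V_{j-1}+X_j$, we also have $D_j\le2\|X_j\|_\infty$.

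Let

$$
K=|V_L(0)|+\max_j\big(|Y_j(-4n)|+|Y_j(0)|+|Y_j(4n)|\big)+\frac1n\sum_i|Y_L(i)|.
$$

Each $Y_j(i)$ is a martingale in $j$ with second moment at most 1, and $V_L(0)\le Y_L(0)$. Doob's inequality and Lemma 4 give $EK\le K_0/10$, where $K_0=C\Lambda/\rho\ge1$ does not depend on $n$.

The endpoint values and convexity give $V_j\le K$. Since $Y_j-V_j=\sum_{l\le j}D_l$ increases with $j$, we have $V_j(0)\ge Y_j(0)-Y_L(0)+V_L(0)\ge-2K$. Hence $V_j(i)\ge2V_j(0)-V_j(-i)\ge-5K$. Therefore

$$
\max_{|i|\le3n}|\nabla V_j(i)|\le\frac{6K}n,\qquad\sum_j\sum_iD_j(i)\le CnK.\tag{14}
$$

Put $\chi_i=\min\{1,(3-|i|/n)_+\}$ and $\langle u,v\rangle=\sum_i\chi_i\nabla u(i)\nabla v(i)$. Square the identity $V_{j-1}+X_j=V_j+D_j$ in this form and sum over $j$:

$$
\sum_j\langle X_j,X_j\rangle=\langle V_L,V_L\rangle+2\sum_j\langle V_j,D_j\rangle+\sum_j\langle D_j,D_j\rangle-2\sum_j\langle V_{j-1},X_j\rangle.\tag{15}
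$$

By (14), the first term on the right is at most $CK^2/n$. Summation by parts gives

$$
\langle V_j,D_j\rangle=\sum_iD_j(i)(\chi_{i-1}-\chi_i)\nabla V_j(i),
$$

so the second term is also at most $CK^2/n$. The third is at most $CnK\max_j\|X_j\|_\infty$. With $\eta=(\log L/L)^{1/2}$, Azuma's inequality and a union bound give $\max_j\|X_j\|_\infty\le C\eta$ with probability at least $9/10$.

For the fourth term, write $\omega_\alpha(i)=\nu_\alpha(q_i<z\le q_{i+1})$. Then $\sum_i\omega_\alpha(i)\le1$ and

$$
\nabla X_j=-N^{-1/2}\sum_{\alpha\in I_j}z_\alpha\omega_\alpha .
$$

Delete from the fourth term every $j$ for which $\max_{|i|\le3n}|\nabla V_{j-1}(i)|>6K_0/n$. Nothing is deleted when $K\le K_0$. What remains is a sum of $N$ martingale differences bounded by $12K_0/(nN^{1/2})$. It is at most $CK_0/n$ with probability at least $9/10$.

For the left side of (15), consider

$$
Q=\sum_j\langle X_j,X_j\rangle-\frac1N\sum_\alpha(1-\pi(\alpha))\sum_i\chi_i\omega_\alpha(i)^2 .
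$$

Let $s_\alpha$ be the sum of $z_l\omega_l$ over the earlier stages $l$ in the block containing $\alpha$. Then $E\|s_\alpha\|^2\le2N/L$. Expanding the squares shows that $Q$ is a sum of martingale differences bounded by $(2\|s_\alpha\|+1)/N$. So $EQ^2\le C/L$, and $|Q|\le C\eta$ with probability at least $9/10$.

With positive probability, the event in (11), the event $K\le K_0$, and the three events just described all occur. Each central stage has $(1-\pi(\alpha))\sum_i\chi_i\omega_\alpha(i)^2\ge\rho^2/2$. So (15) yields, for an absolute constant $C_1\ge1$,

$$
\rho^2\le C_1\Big(\frac{K_0^2}n+nK_0\eta\Big)\qquad(1\le n\le L).\tag{16}
$$

Take $n=\lceil2C_1K_0^2/\rho^2\rceil$. If $n>L$, then $\Lambda\ge c_0\rho^2L^{1/2}$, which is stronger than required. Otherwise (16) gives $\rho^4\le CK_0^3\eta$, that is, $\Lambda^3\ge c_0\rho^7/\eta$. Since $1/\eta\ge c_0(\log N)^{1/2}/\log\log N$, the theorem follows. ∎

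## 4. THE TWO STATE PROBLEM, AND PERTURBATIONS THAT IGNORE THE STATES

### 4.1. Two tosses in the two state problem.

The hypothesis $m\ge3$ in Corollary 2 cannot be dropped.

**Theorem 3.** For $m=2$ there is a forecaster, not depending on $N$, that tosses a fair coin until the first head and has $\mathcal R\le CN^{1/2}$ for all $N$.

*Proof.* Use any fixed prior at stage 1. For $H=1,2,4,\dots$ and $H^2<\alpha\le4H^2$, let $Z$ be uniform on $[0,H]^2$. Normalize $G_{\alpha-1}+Z$ to a prior $(p,1-p)$, and round $p$ down to a multiple of $1/H$. Since $p$ ranges over an interval of length $H/(\alpha-1+H)<1/H$, the result takes at most two values. Lemma 1(a) supplies the seed.

Fix $H$. For $0\le i\le H$ put $s_i=\sigma(i/H,1-i/H)$ and $l_i(p)=(p,1-p)\cdot s_i$. The slopes $u_i$ of these lines are nonincreasing and lie in $[-1,1]$. The difference $l_{i-1}-l_i$ is nonpositive at $(i-1)/H$ and nonnegative at $i/H$. Its value $v_i$ at $i/H$ therefore lies in $[0,(u_{i-1}-u_i)/H]$.

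Put $s_i^*=s_i+(v_1+\dots+v_i)\mathbf 1$. The lines of $s^*_{i-1}$ and $s^*_i$ meet at $i/H$, so $s_i^*$ is Bayes in $S^*=\{s^*_0,\dots,s_H^*\}$ throughout $[i/H,(i+1)/H]$. Also $s_i\le s_i^*\le s_i+(2/H)\mathbf 1$, and the envelope $\Psi^*$ of $S^*$ satisfies $0\le\Psi^*-\Psi\le4/H$ on $\Delta$.

Our risk at stage $\alpha$ is thus at most that of unrounded play in $S^*\subset[0,3]^2$. By Lemma 2, rescaled, it is at most

$$
E\Psi^*(G_\alpha+Z)-E\Psi^*(G_{\alpha-1}+Z)+\frac3{2H}.
$$

With $M=\min(4H^2,N)$, the sum over $H^2<\alpha\le M$ is at most $\Psi(G_M)-\Psi(G_{H^2})+CH$. Sum over the powers of two $H<N^{1/2}$. ∎

### 4.2. Perturbations that ignore the states.

The procedures of Hannan and Vardeman take $W_\alpha$ proportional to

$$
G_{\alpha-1}+Z_\alpha(\xi),\tag{17}
$$

where $Z_\alpha(\xi)\in[0,\infty)^m$ does not depend on the states. A single $Z$ uniform on $\{1,\dots,\lceil(N/m)^{1/2}\rceil\}^m$ gives the $O(N^{1/2})$ rate with entropy $\frac m2\log_2N+O(1)$. Little can be saved within this class.

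**Theorem 4.** For $N\ge2$, a forecaster of the form (17) whose seed has entropy $\mathcal H$ satisfies

$$
\mathcal R\ge c_0N\,(N2^{\mathcal H})^{-1/(m-1)} .
$$

In particular, $\mathcal R=O(N^{1/2})$ requires $\mathcal H\ge\frac{m-3}2\log_2N-O(1)$.

*Proof.* Let the states consist of successive independent uniform permutations of $1,\dots,m$, stopped at $N$. With $\bar e=\mathbf 1/m$, concavity gives $E\Psi(G_N)\le N\Psi(\bar e)$.

Suppose that $r$ members of the current permutation precede stage $\alpha$. Then $G_{\alpha-1}=(\alpha-1)\bar e+u$ with $Eu=0$, and $E(\theta_\alpha\mid u)=\bar e-u/(m-r)$. Fix the seed and put $y=(\alpha-1)\bar e+Z_\alpha(\xi)$. Let $S(y)$ be the set of Bayes points against $y$. The Bayes inequalities at $y$ and $y+u$ give $u\cdot\sigma(y+u)\le u\cdot s$ for every $s\in S(y)$. Hence

$$
E\,\theta_\alpha\cdot\sigma(y+u)-\Psi(\bar e)\ge\frac1{m-r}E\max_{s\in S(y)}(-u\cdot s)\ge0.\tag{18}
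$$

We choose $S$ to have large faces at these points $y$. Take finitely many seed values, with probabilities $\rho_i$, and all stages with $r=1$. There are at least $N/(2m)$ such stages. Normalize the resulting vectors $y$ and list the distinct priors as $y_j$. Give them positive masses $\kappa_j$ summing to 1, with $\kappa_j\ge\rho_i/N$ whenever $y_j$ arises from seed value $i$.

Let $\mathcal B$ be the unit ball of $\{v:v\cdot\mathbf 1=0\}$, with its uniform probability measure. There are constants $b_j$ such that, for each $j$, the set $\mathcal B_j$ on which $j$ attains

$$
\psi(v)=\max_j(b_j-y_j\cdot v)
$$

has measure $\kappa_j$. This is the partition theorem of Aurenhammer, Hoffmann and Aronov (1998). It is the first order condition for minimizing $\int\psi-\sum_j\kappa_jb_j$, which is differentiable in $(b_j)$ and coercive modulo a common additive constant.

Normalize so that $\psi(0)=0$. Then $|\psi|\le1$ on $\mathcal B$, and

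$$
S=\{\tfrac12\mathbf 1+\tfrac14(v+\psi(v)\mathbf 1):v\in\mathcal B\}
$$

is a risk set. Every $v\in\mathcal B_j$ gives a Bayes point against $y_j$.

By its measure, $\mathcal B_j$ contains points $v,\tilde v$ at distance at least $\kappa_j^{1/(m-1)}$. When $r=1$, the vector $u+\bar e$ is a uniformly chosen state. So the middle member of (18) is at least

$$
\frac{\|v-\tilde v\|_1}{8m(m-1)}\ge c_0\kappa_j^{1/(m-1)}.
$$

Sum over the stages, average over the seed, and let the finite set of seed values increase. This gives

$$
\mathcal R\ge c_0N\sum_i\rho_i(\rho_i/N)^{1/(m-1)}\ge c_0N(N2^{\mathcal H})^{-1/(m-1)},
$$

the last step by Jensen's inequality. ∎

## APPENDIX

### A.1. Rounding the argument of a subgradient.

This lemma is used in §2.3. The symbols $U$ and $[\cdot]$ are as in §2.1.

**Lemma A1.** Let $f$ be convex and Lipschitz on $R^m$, and let $\zeta(v)$ be any subgradient of $f$ at $v$. If $(m+1)\delta\le1$, then

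$$
E\|\zeta([U])-\zeta(U)\|_\infty\le3(m+1)^2\delta\;E\big(U\cdot\zeta(U)\big).
$$

*Proof.* Put $s=(m+1)\delta$ and let $e_i$ be the unit vectors. Fix $u$. The function $D(y)=f(u+y)-f(u)-\zeta(u)\cdot y$ is convex and nonnegative, and it has subgradient $\zeta([u])-\zeta(u)$ at $y_0=[u]-u$. Hence

$$
\pm\delta\,(\zeta_i([u])-\zeta_i(u))\le D(y_0\pm\delta e_i).
$$

The points $y_0\pm\delta e_i$ lie in the convex hull of the points $\pm se_j$. Therefore

$$
\delta\|\zeta([u])-\zeta(u)\|_\infty\le\sum_j\big(f(u+se_j)+f(u-se_j)-2f(u)\big).\tag{A1}
$$

Fix all coordinates but the $j$th, and let the measure $\tau$ be the second derivative of $f$ in that coordinate. The expectation over $U_j$ of term $j$ in (A1) is

$$
\int E(s-|U_j-t|)_+\,\tau(dt)\le s^2e^s\int\tfrac12e^{-|t|}\,\tau(dt).
$$

On the other hand, the expectation over $U_j$ of $U_j\zeta_j(U)$ is

$$
\int E(U_j1\{U_j>t\})\,\tau(dt)=\int\tfrac12(1+|t|)e^{-|t|}\,\tau(dt).
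$$

Compare the two, integrate the other coordinates, and sum over $j$. ∎

### A.2. A maximal inequality.

This standard inequality is used in §3.3.

**Lemma A2.** Let $\mathcal E_1,\dots,\mathcal E_M$ be sums of martingale differences for one filtration. Suppose their $\alpha$th terms are bounded in absolute value by a common bounded predictable $v_\alpha$. Then

$$
E\max_i\mathcal E_i\le\Big(2\log M\;E\sum_\alpha v_\alpha^2\Big)^{1/2}.
$$

*Proof.* For $t>0$, Hoeffding's lemma gives $E\exp(t\mathcal E_i-\frac12t^2\sum v_\alpha^2)\le1$. Summing over $i$ and applying Jensen's inequality gives $tE\max_i\mathcal E_i\le\log M+\frac12t^2E\sum v_\alpha^2$. Optimize over $t$. ∎
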